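# The Asymptotic Price of a Long-Term Risk Constraint: Linear Quadratic Control with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A budget on an accumulated quantity, such as control energy, costs more to meet in a risk-averse sense than on average. This paper determines the extra cost, up to a factor $1+o(1)$ as the horizon $T$ grows, for fully observed linear quadratic control with one active, strictly feasible quadratic budget on states and inputs. The risk measure can be any fixed law-invariant coherent one that is finite on $L^1$ and is not the mean. The i.i.d. noise needs only a density, zero mean and finite covariance. A single formula gives the price over all causal policies, and a policy with one scalar memory attains it.

If the noise has a finite fourth moment, the price is $\frac{\gamma^2}{2\kappa}\log T$ for every such risk measure. Here $\gamma^2$ is an ergodic-risk variance and $\kappa$ is the curvature of the dual function. In the same case the best Markov policy, linear or not, pays an explicit multiple of $\gamma\sqrt T$. When the state weight of the budget is positive definite, the fourth moment is also necessary for a logarithmic price.

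**Index Terms:** *Ergodic-risk; Coherent Risk Measures; Conditional Value at Risk; Linear Quadratic Regulator; Heavy Tails; Re-solving*

## I. Introduction

A controller that respects an energy or wear budget in expectation may still exceed it on about half of its runs. A natural remedy is to impose the budget on a coherent risk measure of the accumulated consumption, such as the Conditional Value at Risk (CVaR) [2]. The designer then needs to know how much performance this protection costs, and which controller pays the least.

Exponential criteria [3] are tractable for linear systems with Gaussian noise, but they are infinite under heavy tails. CVaR criteria can be handled by augmenting the state with the accumulated cost [4]–[6]. For linear quadratic systems the resulting dynamic programs are hard to solve, which has motivated tractable bounds [7]. Other approaches optimize a fixed stationary policy through a tail approximation [8], a central limit approximation [9] or an exact variance formula [10].

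Predictive-variance constraints [11], [12] keep the Riccati structure and need only four moments of the noise. Talebi and Li [1] developed a long-run theory of this kind. Their *ergodic-risk* is the Gaussian limit of the accumulated one-step innovations of a quadratic functional, and they constrain its variance over linear policies. This raises three questions about the accumulated functional itself. Does an ergodic-risk variance determine the cost of controlling its risk? Is anything lost by using linear or Markov policies? Is the fourth moment a real threshold?

This paper answers these questions for the problem of minimizing the expected quadratic cost subject to $\rho(G_T)\le\beta T$. Here $G_T$ is an accumulated quadratic functional of states and inputs, and $\rho$ is a law-invariant coherent risk measure that is finite on $L^1$ and is not the mean. The budget is active and strictly feasible, and the noise is i.i.d. with a density, zero mean and finite covariance (Section II). The *price* is the excess of the optimal cost over its risk-neutral counterpart.

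- **All causal policies.** We find the exact asymptotics of the price for every such noise law, with no regularity condition on its tail, and we give a policy that attains it (Theorem 9).
- **The fourth-moment threshold.** With four moments the price is asymptotic to $\frac{\gamma^2}{2\kappa}\log T$, whatever $\rho$ is. The constant $\gamma^2$ is the ergodic-risk variance of the budget's *cost-to-go*, and $\kappa$ is the curvature of the dual function. If the budget's state weight is positive definite, the price is logarithmic only when the fourth moment is finite. For nondegenerate regularly varying noise with tail index between two and four, we obtain its polynomial growth and its constant (Theorem 10).
- **Markov policies.** With four moments, the price over all time-varying, nonlinear and randomized Markov policies is asymptotic to $\lambda\rho(Z)\gamma\sqrt T$. Here $\lambda$ is the risk-neutral multiplier and $Z$ is standard normal. A constant linear gain attains it (Theorem 7).

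Thus, with four moments, the central limit design is asymptotically optimal among Markov policies, yet remembering the remaining budget lowers the price from order $\sqrt T$ to order $\log T$. A controller can come arbitrarily close to the optimal logarithmic constant without knowing $\rho$, and knowing only the covariance of the noise (Theorem 15).

The closest precedents are in revenue management. Static prices lose $O(\sqrt T)$ against a fluid relaxation [13], re-solving the relaxation loses $O(\log T)$ [14], and a logarithmic gap is unavoidable in a single-product model with bounded noise [15]. Online knapsack and linear programming problems have logarithmic regret as well [16], [17]. We borrow the idea of re-solving, and that of summing one-step losses (see also [18]). In those models the inventory is the only state, and the results just cited give orders of growth. Here the plant has an unbounded state and may be unstable, the constraint is a risk measure, consumption may have infinite variance, and the constants are exact. Our results assume a known, fully observed plant, a single budget, and a risk measure that is fixed as $T\to\infty$.

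## II. Long-Term Risk Constraints and Problem Setup

The plant is
$$X_{t+1}=AX_t+BU_t+W_{t+1},\qquad X_0=x_0. \tag{1}$$

**Assumption 1.** The pair $(A,B)$ is stabilizable. The vectors $(W_t)_{t\in\mathbb Z}$ are i.i.d. copies of a vector $W$ with a Lebesgue density, zero mean and finite covariance $\Sigma\succ0$.

Let $(\omega_t)$ be i.i.d. uniform random seeds independent of the noise, and let $\mathcal F_t=\sigma(W_k,\omega_k:k\le t)$. A policy is *admissible* if each $U_t$ is square integrable and $\mathcal F_t$-measurable. It is *Markov* if, in addition, $U_t=\pi_t(X_t,\omega_t)$. Policies may depend on the horizon and on the noise law. We write $Y_t=AX_t+BU_t$ for the predicted next state, and $|x|_P^2=x^\top Px$.

Given $Q,R\succ0$ and $Q^c,R^c\succeq0$, put
$$c(x,u)=|x|_Q^2+|u|_R^2,\qquad g(x,u)=|x|_{Q^c}^2+|u|_{R^c}^2,$$
$$J_T=\sum_{t=0}^{T-1}c(X_t,U_t),\qquad G_T=\sum_{t=0}^{T-1}g(X_t,U_t).$$
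The letter $C$ denotes positive constants that do not depend on time, horizon or policy. We write $a_T\sim b_T$ if the ratio tends to one, and $a_T\asymp b_T$ if it eventually lies between two positive constants.

### A. Coherent Risk of the Accumulated Functional

**Assumption 2.** For integrable $V$ with quantile function $F_V^{-1}$,
$$\rho(V)=\sup_{\sigma\in\mathcal S}\rho_\sigma(V),\qquad \rho_\sigma(V)=\int_0^1\sigma(p)F_V^{-1}(p)\,dp,$$
where $\mathcal S$ is a set of nondecreasing probability densities on $(0,1)$ and $L:=\sup_{\sigma\in\mathcal S}\|\sigma\|_\infty\in(1,\infty)$.

By Kusuoka's representation [19], [20], these are exactly the real-valued law-invariant coherent risk measures on $L^1$ of an atomless space, other than the mean. CVaR with tail probability $\alpha$ has $L=1/\alpha$. The Entropic Value at Risk is not finite on $L^1$ and is not covered.

**Lemma 3.**

(i) For every $b\in\mathbb R$, $\mathbb EV\le\rho(V)\le b+L\,\mathbb E(V-b)_+$. Both $\rho$ and $\rho_\sigma$ are $L$-Lipschitz in the Wasserstein-1 distance.

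(ii) For each $L_+\in(1,L)$ there is $L_-\in[0,1)$ such that every integrable $V$ admits a number $b$ with
$$\rho(V)\ge b+\mathbb E\max\{L_-(V-b),\,L_+(V-b)\}.$$

(iii) Each $\rho_\sigma$ is nondecreasing in the convex order. Moreover $\rho_\sigma(V)\ge\mathbb E\,\rho_\sigma(V\mid\mathcal G)$ for any $\sigma$-algebra $\mathcal G$, where the right side applies $\rho_\sigma$ to the conditional law.

*Proof.* Part (i) follows from Chebyshev's integral inequality and $0\le\sigma\le L$.

For (ii), choose $\sigma\in\mathcal S$ and $\alpha\in(0,1)$ such that the mean of $\sigma$ over $(1-\alpha,1)$ is at least $L_+$. Let $L_-<1$ be its mean over $(0,1-\alpha)$. Take $b=F_V^{-1}(1-\alpha)$ and apply Chebyshev's inequality to $\sigma$ and $F_V^{-1}-b$ on each of the two intervals.

For (iii), $\rho_\sigma$ is a mixture over $\alpha\in(0,1]$ of the functionals $\inf_b\{b+\alpha^{-1}\mathbb E(V-b)_+\}$. Each of these has both properties. ∎

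**Problem.** Given a budget rate $\beta$,
$$\text{minimize }\ \mathbb EJ_T\quad\text{subject to (1) and }\ \rho(G_T)\le\beta T. \tag{2}$$
The constraint acts on the accumulated functional itself, whereas the one in [1] acts on the sum of its innovations.

### B. The Risk-Neutral Benchmark

For $\mu\ge0$, let $P_\mu\succ0$ be the stabilizing solution of the discrete algebraic Riccati equation with weights $Q+\mu Q^c$ and $R+\mu R^c$. Put
$$\Psi_\mu=R+\mu R^c+B^\top P_\mu B,\qquad K_\mu=-\Psi_\mu^{-1}B^\top P_\mu A,$$
$$A_\mu=A+BK_\mu,\qquad \phi(\mu)=\operatorname{tr}(P_\mu\Sigma).$$
Completing the square gives, for all $x$ and $u$,
$$c(x,u)+\mu g(x,u)+|Ax+Bu|^2_{P_\mu}=|x|^2_{P_\mu}+|u-K_\mu x|^2_{\Psi_\mu}. \tag{3}$$

The linearization of the Riccati equation at $P_\mu$ is the invertible map $P\mapsto P-A_\mu^\top PA_\mu$, so $P_\mu$ is real analytic in $\mu$. Differentiating (3) once and twice in $\mu$, and then setting $u=K_\mu x$, gives
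$$P'_\mu=A_\mu^\top P'_\mu A_\mu+Q^c+K_\mu^\top R^cK_\mu,\qquad P''_\mu=A_\mu^\top P''_\mu A_\mu-2K_\mu'^\top\Psi_\mu K'_\mu. \tag{4}$$
Hence $P'_\mu\succeq0\succeq P''_\mu$, and $\phi'(\mu)$ is the stationary mean of $g$ under the gain $K_\mu$.

**Assumption 4** (Active and strictly feasible budget). $\lim_{\mu\to\infty}\phi'(\mu)<\beta<\phi'(0)$.

Assumptions 1, 2 and 4 are in force from now on. Let $\lambda>0$ solve $\phi'(\lambda)=\beta$, and define
$$J^*=\phi(\lambda)-\lambda\beta,\qquad \kappa=-\phi''(\lambda),\qquad P^c=P'_\lambda,\qquad \xi=W^\top P^cW.$$
By (4), $\xi$ is the total budget that the gain $K_\lambda$ spends in response to one isolated disturbance. Its mean is $\beta>0$, and it is not constant because $W$ has a density.

**Lemma 5.** We have $\phi''<0$ on $[0,\infty)$, so $\lambda$ is unique and $\kappa>0$. On bounded sets of $\mu$, $P'_\mu\preceq CP^c$ and $-P''_\mu\preceq CP^c$.

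*Proof.* If $\phi''(\nu)=0$, then (4) and $\Sigma\succ0$ give $K'_\nu=0$. Since $\Psi'_\nu\succeq0$, differentiating (3) at $\nu$ yields
$$g(x,u)+|Ax+Bu|^2_{P'_\nu}\ge|x|^2_{P'_\nu}\quad\text{for all }x,u.$$
Taking stationary expectations under $K_\mu$ gives $\phi'(\mu)\ge\phi'(\nu)$ for every $\mu$. So the nonincreasing analytic function $\phi'$ is constant on $[\nu,\infty)$, hence everywhere. This contradicts Assumption 4.

If $P^cw=0$, the concave nondecreasing analytic function $\mu\mapsto|w|^2_{P_\mu}$ has zero derivative at $\lambda$, so it is constant. The semidefinite matrices $P'_\mu$ and $P''_\mu$ therefore annihilate $\ker P^c$. The bounds follow by continuity. ∎

For a symmetric matrix $P$, define
$$\eta(P;y,w)=2y^\top Pw+w^\top Pw-\operatorname{tr}(P\Sigma).$$
Then $\eta(P;Y_t,W_{t+1})=|X_{t+1}|_P^2-\mathbb E[\,|X_{t+1}|_P^2\mid\mathcal F_t]$. This is the ergodic-risk increment of [1] for the functional $|x|_P^2$. Under a constant gain $K_\mu$, (4) gives
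$$G_T=T\phi'(\mu)+|x_0|^2_{P'_\mu}-|X_T|^2_{P'_\mu}+\sum_{t<T}\eta(P'_\mu;Y_t,W_{t+1}). \tag{5}$$
For $\mu$ near $\lambda$, $\mathbb E|X_t|^2$ is bounded uniformly in $t$ and $\mu$. Together with (3), this gives
$$\mathbb EG_T=T\phi'(\mu)+O(1),\qquad \mathbb EJ_T=T[\phi(\mu)-\mu\phi'(\mu)]+O(1). \tag{6}$$

We compare an arbitrary policy with the stationary process $X_t^\circ=\sum_{k\ge0}A_\lambda^kW_{t-k}$, whose covariance we denote by $\Sigma_\lambda$. Put
$$Y_t^\circ=A_\lambda X_t^\circ,\quad e_t=X_t-X_t^\circ,\quad d_t=U_t-K_\lambda X_t,\quad \mathcal R_T=\sum_{t<T}\mathbb E|d_t|^2_{\Psi_\lambda}.$$
Note that $e_{t+1}=Y_t-Y_t^\circ$ is $\mathcal F_t$-measurable.

**Lemma 6.** Every admissible policy satisfies
$$\sum_{t=0}^T\mathbb E|e_t|^2\le C(1+\mathcal R_T). \tag{7}$$
If it is feasible for (2), then
$$\mathbb EJ_T-J^*T\ \ge\ \mathcal R_T/C+\lambda\,[\rho(G_T)-\mathbb EG_T]-C. \tag{8}$$

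*Proof.* With $\tilde u_t=U_t-K_\lambda X_t^\circ$ we have $e_{t+1}=Ae_t+B\tilde u_t$. Summing (3) along this trajectory gives
$$\sum_{t<T}(c+\lambda g)(e_t,\tilde u_t)+|e_T|^2_{P_\lambda}=|e_0|^2_{P_\lambda}+\sum_{t<T}|d_t|^2_{\Psi_\lambda}.$$
This proves (7). Since $|e_T|^2_{P_\lambda}\le C\,c(e_{T-1},\tilde u_{T-1})$, the term $|e_T|^2_{P_\lambda}$ is at most a fixed fraction, less than one, of the right side. Young's inequality then gives $\mathbb E|X_T|^2_{P_\lambda}\le\vartheta\mathcal R_T+C$ for some $\vartheta<1$.

Summing (3) along the true trajectory gives
$$\mathbb E[J_T+\lambda G_T]=T\phi(\lambda)+|x_0|^2_{P_\lambda}-\mathbb E|X_T|^2_{P_\lambda}+\mathcal R_T.$$
Combine these two facts with $\beta T\ge\rho(G_T)$ to obtain (8). ∎

If $\rho$ is replaced by the mean, the value of (2) is $J^*T+O(1)$. The lower bound follows as in (8), and the upper bound follows from (6) with $\mu=\lambda+C/T$. We therefore define the **price of the risk constraint** as
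$$\Pi_T=\inf\{\mathbb EJ_T:\rho(G_T)\le\beta T\}-J^*T,$$
with the infimum over all admissible policies. The same quantity over Markov policies is denoted by $\Pi_T^{\rm M}$.

## III. The Price of Risk for Markov Policies

Suppose that $\mathbb E\xi^2<\infty$, which holds whenever $\mathbb E|W|^4<\infty$. Then
$$S_T=\sum_{t=0}^{T-1}\eta(P^c;Y_t^\circ,W_{t+1})$$
is a sum of stationary ergodic martingale differences, each with variance
$$\gamma^2=4\operatorname{tr}\!\big[P^c\Sigma P^c(\Sigma_\lambda-\Sigma)\big]+\operatorname{Var}\xi\ \in(0,\infty). \tag{9}$$
The central limit theorem for such sequences [21] gives $S_T/\sqrt T\Rightarrow\gamma Z$, with $Z$ standard normal. The second moments are bounded, so the convergence also holds in the Wasserstein-1 distance.

**Theorem 7.** Under Assumptions 1, 2 and 4, if $\mathbb E\xi^2<\infty$, then
$$\Pi_T^{\rm M}\sim\lambda\,\rho(Z)\,\gamma\sqrt T.$$
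Constant gains $K_{\mu_T}$ with $\mu_T=\lambda+O(T^{-1/2})$ attain this price asymptotically.

**Remark 8.** Formula (9) is the variance $\gamma_N^2(K_\lambda)$ of [1] for the functional $x^\top P^cx$. The relevant ergodic-risk is thus that of the budget's cost-to-go, rather than that of $g$. The lower bound below conditions on both endpoints of long blocks, a device used for Markov chain limit theorems in [22].

*Proof.* **Upper bound.** Fix $\theta>0$ and use $K_\mu$ with $\mu=\lambda+\theta/\sqrt T$. Then $\mathcal R_T=O(1)$. By Lemma 5,
$$\mathbb E\big|\eta(P'_\mu;Y_t,W_{t+1})-\eta(P^c;Y_t^\circ,W_{t+1})\big|^2\le C\big(|\mu-\lambda|^2+\mathbb E|e_{t+1}|^2\big).$$
These differences are orthogonal. So (5) and (7) show that $G_T-T\phi'(\mu)-S_T$ is bounded in $L^1$. Lemma 3(i) and (6) now give
$$\rho(G_T)=\beta T+\big(\gamma\rho(Z)-\kappa\theta+o(1)\big)\sqrt T,\qquad \mathbb EJ_T=J^*T+\lambda\kappa\theta\sqrt T+O(1).$$
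Every $\theta>\gamma\rho(Z)/\kappa$ is feasible for large $T$. Letting $\theta$ decrease slowly to this value proves the upper bound.

**Lower bound.** Take feasible Markov policies with $\mathbb EJ_T\le J^*T+C\sqrt T$. By (8), $\mathcal R_T=O(\sqrt T)$, and it suffices to prove for each $\sigma\in\mathcal S$ that
$$\liminf_{T\to\infty}T^{-1/2}\,[\rho_\sigma(G_T)-\mathbb EG_T]\ge\gamma\rho_\sigma(Z). \tag{10}$$

Put $\ell=\lfloor T^{1/4}\rfloor$, $q=\lfloor T/\ell\rfloor$, $\mathcal G=\sigma(X_0,X_\ell,\dots,X_{q\ell})$ and
$$V_j=\ell^{-1/2}\big(G_{(j+1)\ell}-G_{j\ell}-\beta\ell\big),\qquad 0\le j<q.$$
Because the policy is Markov, $(V_j,X_{(j+1)\ell})$ is a function of $X_{j\ell}$ and of the fresh noises and seeds of block $j$. Given $\mathcal G$, the variables $V_0,\dots,V_{q-1}$ and $G_T-G_{q\ell}$ are therefore independent, and the law of $V_j$ depends only on $(X_{j\ell},X_{(j+1)\ell})$.

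*Step 1: the endpoints reveal almost nothing about a typical block.* We claim that for bounded Lipschitz $f$,
$$\frac1q\sum_{j<q}\mathbb E\,\Big|\,\mathbb E[f(V_j)\mid\mathcal G]-\mathbb Ef(\gamma Z)\Big|\to0. \tag{11}$$
For block $j$ write $t_0=j\ell$ and $t_1=(j+1)\ell$. Call the block *good* if
$$\sum_{t=t_0}^{t_1}\mathbb E|e_t|^2+\sum_{t=t_0}^{t_1-1}\mathbb E|d_t|^2\le T^{-1/8}.$$
By (7), only $O(T^{5/8})=o(q)$ blocks are not good. The estimates in the rest of this step are uniform over good blocks.

We have
$$|g(X_t,U_t)-g(X_t^\circ,K_\lambda X_t^\circ)|\le C(|e_t|+|d_t|)(|X_t^\circ|+|e_t|+|d_t|).$$
Cauchy–Schwarz and identity (5) for $X^\circ$ then show that $V_j-\ell^{-1/2}(S_{t_1}-S_{t_0})\to0$ in $L^1$. With $p=\lfloor\sqrt\ell\rfloor$, define
$$\tilde V_j=\ell^{-1/2}\sum_{t=t_0}^{t_1-p-1}\eta\big(P^c;\,Y_t^\circ-A_\lambda^{t+1-t_0}X^\circ_{t_0},\,W_{t+1}\big),\qquad \tilde X_j=\sum_{i=0}^{p-1}A_\lambda^iW_{t_1-i}.$$
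The mean square distance between $\tilde V_j$ and $\ell^{-1/2}(S_{t_1}-S_{t_0})$ is $O(p/\ell)$. Hence $\mathbb E|V_j-\tilde V_j|\to0$ and $\tilde V_j\Rightarrow\gamma Z$. The variable $\tilde V_j$ depends only on $W_{t_0+1},\dots,W_{t_1-p}$, so $X_{t_0}$, $\tilde V_j$ and $\tilde X_j$ are independent.

The difference $\zeta=X_{t_1}-\tilde X_j=A_\lambda^pX^\circ_{t_1-p}+e_{t_1}$ is $\mathcal F_{t_1-1}$-measurable and tends to zero in $L^2$. Given $\mathcal F_{t_1-1}$, the laws of $X_{t_1}$ and $\tilde X_j$ are translates of the noise law whose shifts differ by $\zeta$. Translation of a density is continuous in $L^1$. So the total variation distance between the laws of $(X_{t_0},\tilde V_j,X_{t_1})$ and $(X_{t_0},\tilde V_j,\tilde X_j)$ tends to zero.

Consequently, uniformly over measurable $\chi$ with $|\chi|\le1$,
$$\mathbb E\big[\chi(X_{t_0},X_{t_1})\,(f(V_j)-\mathbb Ef(\gamma Z))\big]=\mathbb E\chi(X_{t_0},\tilde X_j)\,\big(\mathbb Ef(\tilde V_j)-\mathbb Ef(\gamma Z)\big)+o(1)=o(1).$$
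Taking the supremum over $\chi$ proves (11).

*Step 2: a conditional central limit theorem.* Let $f_a$ clip its argument to $[-a,a]$, and put
$$\Lambda_T=q^{-1/2}\sum_{j<q}\big(f_a(V_j)-\mathbb E[f_a(V_j)\mid\mathcal G]\big).$$
By (11) for $f_a$ and $f_a^2$, $\operatorname{Var}(\Lambda_T\mid\mathcal G)$ converges in probability to $\gamma_a^2:=\operatorname{Var}f_a(\gamma Z)$. The summands are bounded and conditionally independent. Lindeberg's theorem, applied along almost surely convergent subsequences, and Lemma 3(i) give
$$\rho_\sigma(\Lambda_T\mid\mathcal G)\to\gamma_a\rho_\sigma(Z)\quad\text{in probability.}$$

For any integrable $V$, write $V-\mathbb EV=V'+V''$ with $V'=f_a(V)-\mathbb Ef_a(V)$. Both parts are centered nondecreasing functions of $V$. For convex $\varphi$, Chebyshev's inequality gives
$$\mathbb E\varphi(V'+V'')\ge\mathbb E\varphi(V')+\mathbb E[\varphi'_+(V')V'']\ge\mathbb E\varphi(V').$$
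The convex order is preserved by independent sums, and the centered remainder $G_T-G_{q\ell}$ dominates zero in this order. So, conditionally on $\mathcal G$, the centered $G_T$ dominates $\sqrt{q\ell}\,\Lambda_T$. By Lemma 3(iii),
$$\rho_\sigma(G_T)-\mathbb EG_T\ge\sqrt{q\ell}\;\mathbb E\,\rho_\sigma(\Lambda_T\mid\mathcal G).$$
The integrand is nonnegative. Apply Fatou's lemma and let $a\to\infty$ to obtain (10). ∎

## IV. The Price of Risk for All Causal Policies

We return to noise with only two moments. A *multiplier interval* is an interval $I=[\mu_-,\mu_+]$ with $0\le\mu_-<\lambda<\mu_+<\infty$. Constants may depend on $I$. Let $Y^\circ$ be a copy of $Y_0^\circ$ independent of $W$, and define
$$D(\mu)=\phi(\lambda)+\beta(\mu-\lambda)-\phi(\mu),\qquad f^\circ_s(\mu;y)=\eta(P_\mu-P_\lambda;y,W)-sD(\mu),$$
$$r_s(I)=\mathbb E\max_{\mu\in I}f_s^\circ(\mu;Y^\circ),\qquad H_T(I)=\sum_{s=1}^Tr_s(I).$$
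To describe the size of $H_T$, put
$$\psi_s(x)=\min\{x,x^2/s\},\qquad m_s=\mathbb E\psi_s(\xi),\qquad M_T=\sum_{s=1}^Tm_s.$$
The sequence $m_s$ decreases to zero, and $s\,m_s$ increases to $\mathbb E\xi^2\in(0,\infty]$. In particular,
$$m_s\ge m_1/s,\qquad m_1\log T\le M_T=o(T). \tag{12}$$

**Theorem 9.** Under Assumptions 1, 2 and 4,
$$\Pi_T\sim H_T([0,L\lambda])\asymp\sum_{s=1}^T\mathbb E\min\{\xi,\xi^2/s\}.$$
Algorithm 1 below, with cap $\bar\mu=L\lambda$ and a suitable reserve $z=O(M_T)$, is feasible for large $T$ and attains this price asymptotically.

**Theorem 10.** Under Assumptions 1, 2 and 4, the following hold.

(i) If $\mathbb E\xi^2<\infty$, then
$$\Pi_T\sim\frac{\gamma^2}{2\kappa}\log T.$$

(ii) If $\mathbb E\xi^2=\infty$, then $\Pi_T/\log T\to\infty$. Hence, when $Q^c\succ0$, we have $\Pi_T=O(\log T)$ if and only if $\mathbb E|W|^4<\infty$.

(iii) Let $\bar F(x)=\mathbb P(|W|^2>x)$ be regularly varying with index $-a$, where $1<a<2$. Suppose that the law of $W/|W|$ given $|W|^2>x$ converges weakly, as $x\to\infty$, to that of a vector $\Theta$ with $\mathbb E|\Theta|^2_{P^c}>0$. Then
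$$\Pi_T\sim\frac{\Gamma}{2-a}\,T^2\bar F(T),$$
where
$$\Gamma=\mathbb E\int_0^\infty\max_{\lambda\le\mu\le L\lambda}\big\{x\,\Theta^\top(P_\mu-P_\lambda)\Theta-D(\mu)\big\}\,a x^{-a-1}dx\ \in(0,\infty).$$

**Remark 11.** The term $r_s$ is the expected cost of absorbing one innovation when $s$ steps remain. A small innovation is spread over those steps by a small change of gain, and $\rho$ plays no part. An innovation of order $s$ can push the multiplier to its cap $L\lambda$, which is how $\rho$ enters (iii). For multivariate Student noise with $p$ degrees of freedom, Theorem 9 gives a price of order $\log T$ if $p>4$, $\log^2T$ if $p=4$, and $T^{2-p/2}$ if $2<p<4$.

Sections IV-A to IV-D prove Theorem 9, and Section IV-E proves Theorem 10.

### A. A Dual Potential

Fix a multiplier interval $I$, a planning horizon $N$ and a target $b\in\mathbb R$. For any admissible policy, define
$$\Phi_t(\mu)=J_t+\mu(G_t-b)+|X_t|^2_{P_\mu}+(N-t)\phi(\mu),\qquad \hat\Phi_t(\mu)=\mathbb E[\Phi_{t+1}(\mu)\mid\mathcal F_t].$$
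Direct computation and (3) give
$$\begin{aligned}\hat\Phi_t(\mu)&=J_{t+1}+\mu(G_{t+1}-b)+|Y_t|^2_{P_\mu}+(N-t)\phi(\mu)\\&=\Phi_t(\mu)+|U_t-K_\mu X_t|^2_{\Psi_\mu},\\ \Phi_{t+1}(\mu)&=\hat\Phi_t(\mu)+\eta(P_\mu;Y_t,W_{t+1}).\end{aligned} \tag{13}$$
For $t<N$, both $\Phi_t$ and $\hat\Phi_t$ have second derivative at most $-(N-t)/C$ on $I$. Let $\nu_t$ maximize $\hat\Phi_t$ over $I$. For a deterministic time $\tau\le N$, put
$$\Delta_t=\mathbb E\big[\max_I\Phi_{t+1}\mid\mathcal F_t\big]-\max_I\hat\Phi_t\ \ge0,\qquad \mathcal E=\mathbb E\max_I\Phi_\tau-\Phi_0(\lambda).$$
Since $\hat\Phi_t\ge\Phi_t$, telescoping gives
$$\mathcal E\ \ge\ \Big[\max_I\Phi_0-\Phi_0(\lambda)\Big]+\sum_{t<\tau}\mathbb E\Delta_t. \tag{14}$$

*Equality holds in (14) if $U_t=K_{\mu_t}X_t$, where $\mu_t$ maximizes $\Phi_t$ over $I$.* Indeed, by (13) the concave function $\hat\Phi_t$ then has the same value and derivative at $\mu_t$ as $\Phi_t$. It therefore has the same maximum over $I$.

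The number $\mathcal E$ controls both the state and the multiplier. By (13), $\mathcal R_\tau=\mathbb E\Phi_\tau(\lambda)-\Phi_0(\lambda)\le\mathcal E$. For $t<\tau$ we also have $\mathbb E\max_I\hat\Phi_t\le\mathbb E\max_I\Phi_\tau$ and $\mathbb E\hat\Phi_t(\lambda)\ge\Phi_0(\lambda)$. Using (7) and strong concavity, we obtain for every policy
$$\sum_{t=0}^{\tau}\mathbb E|e_t|^2\le C(1+\mathcal E),\qquad \mathbb E(\nu_t-\lambda)^2\le\frac{C\,\mathcal E}{N-t}\quad(t<\tau). \tag{15}$$
None of these constants depends on $b$.

### B. The Cost of Absorbing Innovations

We next show that $\sum_t\mathbb E\Delta_t$ is asymptotically the same for all policies with $\mathcal E=O(M_N)$. This one fact yields both bounds in Theorem 9.

**Lemma 12.** Let $s\ge1$ and let $y,y^\circ$ be vectors. Let $F(\mu)$ be $|y|^2_{P_\mu}+s\phi(\mu)$ plus any affine function of $\mu$, and let $\nu$ maximize $F$ over $I$. Put
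$$\Delta=\mathbb E\max_{\mu\in I}\{F(\mu)+\eta(P_\mu;y,W)\}-F(\nu),$$
$$\varepsilon=\min\Big\{1,\ |\nu-\lambda|+|y-y^\circ|+\frac{1+|y^\circ|^2}{s}\Big\}.$$
Then

(i) $0\le\Delta\le C(m_s+|y|^2/s)$;

(ii) $\big|\Delta-\mathbb E\max_If_s^\circ(\cdot\,;y^\circ)\big|\le C\varepsilon\,m_s(1+|y^\circ|^2)+C|y-y^\circ|^2/s$;

(iii) $m_s/C\le r_s(I)\le Cm_s$.

*Proof.* (i) Since $\eta$ is centered, $\Delta=\mathbb E\max_If$, where
$$f(\mu)=\eta(P_\mu-P_\nu;y,W)+F(\mu)-F(\nu).$$
Put $\Xi_y=1+\xi+(1+|y|)|W|$. By Lemma 5, $|\eta(P'_\mu;y,W)|+|\eta(P''_\mu;y,W)|\le C\Xi_y$ on $I$. Hence
$$f(\mu)\le C\Xi_y|\mu-\nu|-s(\mu-\nu)^2/C.$$
As $f(\nu)=0$, every maximizer $\mu^*$ of $f$ satisfies
$$|\mu^*-\nu|\le C\min\{1,\Xi_y/s\},\qquad 0\le f(\mu^*)\le C\psi_s(\Xi_y). \tag{16}$$
The inequality $\psi_s(x+x')\le4\psi_s(x)+4\psi_s(x')$ and (12) give
$$\mathbb E\psi_s(\Xi_y)\le C(m_s+|y|^2/s)\le Cm_s(1+|y|^2). \tag{17}$$
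This proves (i). The same argument gives (16) for $f_s^\circ(\cdot\,;y)$, with $\lambda$ in place of $\nu$. The upper bound in (iii) follows.

(ii) Let $\varepsilon_0=\frac12\min\{1,\lambda-\mu_-,\mu_+-\lambda\}$. If $\varepsilon\ge\varepsilon_0$, bound the two terms separately by (16) and (17).

Otherwise $\nu$ is interior, so $F'(\nu)=0$. Consider the increasing bijection of $I$ that sends $\lambda$ to $\nu$ and is affine on each side of $\lambda$. It sends $\lambda+h$ to $\nu+h'$, where $|h'-h|\le\min\{C\varepsilon,\frac12\}|h|$. Taylor's formula gives
$$f(\nu+h')=h'\int_0^1\eta(P'_{\nu+\theta h'};y,W)\,d\theta+h'^2\int_0^1(1-\theta)F''(\nu+\theta h')\,d\theta,$$
$$f_s^\circ(\lambda+h;y^\circ)=h\int_0^1\eta(P'_{\lambda+\theta h};y^\circ,W)\,d\theta+h^2\int_0^1(1-\theta)\,s\phi''(\lambda+\theta h)\,d\theta.$$
Here $|F''-s\phi''|\le C|y|^2\le C\varepsilon s$ and $\Xi_y\le2\Xi_{y^\circ}$. Subtracting,
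$$|f(\nu+h')-f_s^\circ(\lambda+h;y^\circ)|\le C\varepsilon\,(\Xi_{y^\circ}|h|+sh^2).$$
At a maximizer of either function, (16) bounds the right side by $C\varepsilon\psi_s(\Xi_{y^\circ})$. The two maxima therefore differ by at most this amount. Take expectations and use (17).

(iii) It remains to prove the lower bound. The function $\max_If_s^\circ(\cdot\,;y)$ is convex in $y$, and $\mathbb EY^\circ=0$. So $r_s(I)\ge\mathbb E\max_If_s^\circ(\cdot\,;0)$. For $0\le h\le\mu_+-\lambda$, Lemma 5 gives
$$f_s^\circ(\lambda+h;0)\ge h\,[(1-Ch)\xi-\beta]-Csh^2.$$
Since $\xi$ has mean $\beta$ and is not constant, some $\beta'>\beta$ has $\mathbb P(\xi>\beta')>0$. On this event, take $h$ to be a small constant times $\min\{1,\xi/s\}$. This makes the right side at least $\psi_s(\xi)/C$. Off the event the maximum is nonnegative. Finally, $\mathbb E[\psi_s(\xi);\xi>\beta']\ge\mathbb P(\xi>\beta')\,m_s$ because $\psi_s$ is increasing. ∎

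**Lemma 13.** Let the policy, the target $b$ and the time $\tau$ depend on $N$. Suppose that, as $N\to\infty$, the difference $k=N-\tau$ tends to infinity, $k=o(\log N)$, and $\mathcal E=O(M_N)$. Then
$$\sum_{t<\tau}\mathbb E\Delta_t=H_N(I)+o(M_N).$$

*Proof.* Apply Lemma 12(ii) conditionally on $\mathcal F_t$, with $F=\hat\Phi_t$, $s=N-t>k$, $y=Y_t$ and $y^\circ=Y_t^\circ$. Write $\varepsilon_t$ for the resulting $\varepsilon$. By stationarity,
$$|\mathbb E\Delta_t-r_s(I)|\le Cm_s\,\mathbb E\big[\varepsilon_t(1+|Y_t^\circ|^2)\big]+C\,\mathbb E|e_{t+1}|^2/k. \tag{18}$$
By (15), the last terms sum to $o(M_N)$. The omitted terms $r_1,\dots,r_k$ sum to $O(k)=o(M_N)$.

We next show that $\sum_{t<\tau}m_s\mathbb E\varepsilon_t=o(M_N)$ by bounding the three parts of $\varepsilon_t$. Fix $j\ge1$ and split the first sum at $s=jM_N$. Then (15) and Cauchy–Schwarz give
$$\sum_{t<\tau}m_s\mathbb E|\nu_t-\lambda|\le CM_{\lceil jM_N\rceil}+\frac{CM_N}{\sqrt j},$$
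$$\sum_{t<\tau}m_s\mathbb E|e_{t+1}|\le C\sqrt{m_k}\,M_N,\qquad \sum_{t<\tau}m_s\frac{1+\mathbb E|Y_t^\circ|^2}{s}\le\frac{CM_N}{k}.$$
By (12), $M_{\lceil jM_N\rceil}=o(M_N)$ for fixed $j$. Since $m_k\to0$ and $j$ is arbitrary, the claim follows.

Finally, $\varepsilon_t\le1$ implies
$$\mathbb E\big[\varepsilon_t(1+|Y_t^\circ|^2)\big]\le j\,\mathbb E\varepsilon_t+\mathbb E(1+|Y^\circ|^2-j)_+.$$
Insert this in (18), sum over $t$ and divide by $M_N$. Let $N\to\infty$ and then $j\to\infty$. ∎

### C. The Re-solving Algorithm

The equality case of (14) is a policy whose only memory is the remaining budget $b_t$.

> **Algorithm 1: Re-solved Riccati feedback**
>
> 1. Choose a cap $\bar\mu>\lambda$ and a reserve $z\ge0$. Set $k=\lceil\sqrt{\log T}\,\rceil$ and $b_0=\beta T-z$.
> 2. For $t=0,\dots,T-1$:
>    - $\mu_t\leftarrow\arg\max_{0\le\mu\le\bar\mu}\big\{|X_t|^2_{P_\mu}+(T+k-t)\phi(\mu)-\mu b_t\big\}$
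>    - $U_t\leftarrow K_{\mu_t}X_t$
>    - $b_{t+1}\leftarrow b_t-g(X_t,U_t)$

Each step maximizes a strictly concave function of one variable. The gains are bounded, so the policy is admissible. Switching among stabilizing gains can destabilize a plant in general, but here (15) supplies the needed bound on the state. In this subsection $I=[0,\bar\mu]$, $N=T+k$, $\tau=T$ and $b=\beta T-z$.

**Lemma 14.** There is a constant $C_1$ such that, for all large $T$ and all $z\ge0$, Algorithm 1 satisfies
$$\mathcal E+\mathbb E(G_T-b)_+\le C_1(M_T+z^2/T). \tag{19}$$
If $z=O(M_T)$, then $\mathcal E=H_T(I)+o(M_T)$ and
$$\mathbb E\big[J_T+\bar\mu(G_T-b)_+\big]\le J^*T+\lambda z+H_T(I)+o(M_T). \tag{20}$$

*Proof.* Replacing $N$ by $T$ changes $M_N$ and $H_N(I)$ by $O(k)=o(M_T)$. Since $\Phi_0'(\lambda)=|x_0|^2_{P^c}+\beta k+z$, we have
$$\Phi_0(\lambda)=J^*T+\lambda z+O(k),\qquad \max_I\Phi_0-\Phi_0(\lambda)\le C(k+z)^2/T.$$
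Equality in (14), Lemma 12(i) and (15) give
$$\mathcal E\le C(k+z)^2/T+CM_T+C(1+\mathcal E)/k.$$
The number $\mathcal E$ is finite and $k\to\infty$, so the last term can be absorbed into the left side. This proves the bound on $\mathcal E$ in (19).

Because $\Phi_T'(\mu)\ge G_T-b$, for $\lambda\le\mu'<\bar\mu$ we have
$$(\bar\mu-\mu')(G_T-b)_+\le\max_{[0,\bar\mu]}\Phi_T-\max_{[0,\mu']}\Phi_T. \tag{21}$$
For $\mu'=\lambda$ the right side has mean at most $\mathcal E$. This completes (19).

If $z=O(M_T)$, then $(k+z)^2/T=o(M_T)$ by (12), and $\mathcal E=O(M_T)$. Equality in (14) and Lemma 13 give $\mathcal E=H_T(I)+o(M_T)$. Finally,
$$J_T+\bar\mu(G_T-b)_+\le\max\{\Phi_T(0),\Phi_T(\bar\mu)\},$$
and the right side has mean at most $\Phi_0(\lambda)+\mathcal E$. This proves (20). ∎

### D. Optimality Guarantee

*Proof of Theorem 9.* Let $I=[0,L\lambda]$. Lemma 12(iii) gives $H_T(I)\asymp M_T$.

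**Upper bound.** Run Algorithm 1 with $\bar\mu=L\lambda$. By strict concavity, $\mu_t$ is continuous in $(X_t,b_t)$, so $G_T$ is pathwise continuous in $z$. For fixed $T$ it is dominated, uniformly in $z$, by a multiple of $1+\sum_{t=1}^T|W_t|^2$. Hence the function
$$z\mapsto L\,\mathbb E(G_T-\beta T+z)_+-z$$
is continuous. It is nonnegative at $z=0$. By (19) and (12), it is nonpositive at $z=2LC_1M_T$ for large $T$.

Choose a zero $z$ between these two points. Lemma 3(i) gives $\rho(G_T)\le b+z=\beta T$, so the policy is feasible. The left side of (20) equals $\mathbb EJ_T+\lambda z$, and therefore
$$\Pi_T\le\mathbb EJ_T-J^*T\le H_T(I)+o(M_T).$$

**Lower bound.** Fix $L_+\in(\frac{1+L}2,L)$, take $L_-$ from Lemma 3(ii), and put $I'=[L_-\lambda,L_+\lambda]$. Consider feasible policies with $\mathbb EJ_T-J^*T\le\Pi_T+1\le CM_T$. By (7) and (8), $\sum_{t\le T}\mathbb E|e_t|^2=O(M_T)$. With $k=\lceil\sqrt{\log T}\,\rceil$, some integer $\tau\in[T-2k,T-k]$ therefore has
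$$\mathbb E|X_\tau|^2\le C(1+M_T/k)=o(M_T).$$

By feasibility and Lemma 3(ii), there is a number $b$ such that
$$\mathbb E\max_{\mu\in I'}\mu(G_T-b)\le\lambda(\beta T-b).$$
Use the potential with this $b$, the interval $I'$ and $N=T$. We have $J_\tau\le J_T$, $G_\tau\le G_T$ and $\Phi_0(\lambda)\ge T\phi(\lambda)-\lambda b$. Hence
$$\begin{aligned}\mathcal E&\le\mathbb EJ_T+\lambda(\beta T-b)+C\,\mathbb E|X_\tau|^2+Ck-T\phi(\lambda)+\lambda b\\&=\mathbb EJ_T-J^*T+o(M_T).\end{aligned}$$
In particular $\mathcal E=O(M_T)$, so Lemma 13 applies. Together with (14), it gives
$$\Pi_T\ge H_T(I')-o(M_T). \tag{22}$$

It remains to compare $I'$ with $I$. Write $\Xi=\Xi_{Y^\circ}$ and $\Upsilon=1+|Y^\circ||W|$, and note that $\mathbb E\Upsilon^2<\infty$. Let $\mu^*$ maximize $f_s^\circ=f_s^\circ(\cdot\,;Y^\circ)$ over $I$. It can fall outside $I'$ in two ways.

- If $\mu^*>L_+\lambda$, then (16) forces $\Xi\ge s/C$. Since $D$ increases to the right of $\lambda$,
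$$f_s^\circ(\mu^*)-f_s^\circ(L_+\lambda)\le C(L-L_+)\Xi\le C(L-L_+)\psi_s(\Xi).$$
- If $\mu^*<L_-\lambda$, then $W^\top(P_{\mu^*}-P_\lambda)W\le0$, so
$$0\le f_s^\circ(\mu^*)\le C\Upsilon|\mu^*-\lambda|-s(\mu^*-\lambda)^2/C.$$
This forces $\Upsilon\ge(1-L_-)s/C$ and $f_s^\circ(\mu^*)\le C\Upsilon^2/s$.

These constants do not depend on $L_\pm$. By (17) and dominated convergence,
$$r_s(I)-r_s(I')\le C(L-L_+)m_s+o(1/s).$$
Thus (22) and (12) give $\Pi_T\ge H_T(I)-C(L-L_+)M_T-o(M_T)$. Let $L_+\uparrow L$. ∎

### E. The Fourth-Moment Threshold

*Proof of Theorem 10.* (i) Let $I$ be any multiplier interval. As $s\to\infty$, locally uniformly in $\theta$,
$$s\,f_s^\circ(\lambda+\theta/s;Y^\circ)\to\theta\,\eta(P^c;Y^\circ,W)-\kappa\theta^2/2.$$
By (16), the maximizers have $|\theta|\le C\Xi$, and $s\max_If_s^\circ\le C\Xi^2$, which is integrable. Dominated convergence gives
$$s\,r_s(I)\to\frac{\mathbb E\,\eta(P^c;Y^\circ,W)^2}{2\kappa}=\frac{\gamma^2}{2\kappa},\qquad\text{so}\qquad H_T(I)\sim\frac{\gamma^2}{2\kappa}\log T. \tag{23}$$
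Theorem 9 now gives (i).

(ii) In this case $s\,m_s\to\infty$, so $M_T/\log T\to\infty$. If $Q^c\succ0$, then $P^c\succeq Q^c\succ0$ by (4), and $\xi$ is comparable to $|W|^2$.

(iii) Let $I=[0,L\lambda]$ and $\tilde f_s(\mu)=W^\top(P_\mu-P_\lambda)W-sD(\mu)$. We have $|f_s^\circ-\tilde f_s|\le C\Upsilon|\mu-\lambda|$, and the maximizers of both functions lie within $C\min\{1,\Xi/s\}$ of $\lambda$. Since $\min\{1,\Xi/s\}^2\le\psi_s(\Xi)/s$, Cauchy–Schwarz and (17) give
$$\big|r_s(I)-\mathbb E\max_I\tilde f_s\big|\le C\sqrt{m_s/s}.$$
Karamata's theorem [23] gives $m_s\le Cs\bar F(s)$. As $s^2\bar F(s)\to\infty$, this error is $o(s\bar F(s))$.

Let $h(x,\Theta)$ denote the maximum in the definition of $\Gamma$. It is continuous, satisfies $0\le h\le C\min\{x,x^2\}$, and is positive when $x|\Theta|^2_{P^c}>0$. Thus $0<\Gamma<\infty$. Because $\tilde f_s\le0$ to the left of $\lambda$,
$$\max_I\tilde f_s=s\,h\big(|W|^2/s,\,W/|W|\big).$$
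By hypothesis, the law of $(|W|^2/s,W/|W|)$ divided by $\bar F(s)$ converges vaguely on $\{x>0\}$ to the product of $ax^{-a-1}dx$ and the law of $\Theta$. By Karamata's theorem, the region $x\notin[\delta,1/\delta]$ contributes at most $C(\delta^{2-a}+\delta^{a-1})$ to the integral of $h$ in the limit. Hence $r_s(I)\sim\Gamma s\bar F(s)$. Summing this regularly varying sequence and applying Theorem 9 proves (iii). ∎

The reserve in Theorem 9 depends on $\rho$ and on the noise law. With four moments, this dependence can be removed at an arbitrarily small relative cost.

**Theorem 15.** Let Assumptions 1 and 4 hold, with $\mathbb E\xi^2<\infty$. Fix $\epsilon>0$ and $\bar\mu>\lambda$, and run Algorithm 1 with $z=\epsilon\log T$. This policy uses the noise law only through $\Sigma$ and does not use $\rho$. It satisfies
$$\mathbb EJ_T\le J^*T+\Big(\frac{\gamma^2}{2\kappa}+\lambda\epsilon+o(1)\Big)\log T.$$
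For each $\rho$ satisfying Assumption 2, it is feasible for (2) once $T$ is large enough.

*Proof.* The cost bound follows from (20) and (23). Fix $\mu'\in(\lambda,\bar\mu)$, and let $\mathcal E'\le\mathcal E$ be the analogue of $\mathcal E$ for the same policy and the interval $[0,\mu']$.

Lemma 14 and (23) give $\mathcal E=(\frac{\gamma^2}{2\kappa}+o(1))\log T$. Applying (14), Lemma 13 and (23) on $[0,\mu']$ gives $\mathcal E'\ge(\frac{\gamma^2}{2\kappa}-o(1))\log T$. By (21), $\mathbb E(G_T-b)_+=o(\log T)$. Lemma 3(i) then yields
$$\rho(G_T)\le\beta T-\epsilon\log T+o(\log T),$$
which is at most $\beta T$ for large $T$. ∎

### F. An Example

Consider the scalar integrator $A=B=1$ with $\Sigma=1$, cost $c=x^2+2u^2$ and energy budget $g=u^2$. The Riccati equation is $P_\mu^2=P_\mu+2+\mu$, so $\phi'(\mu)=1/(2P_\mu-1)$. The unconstrained regulator uses energy at rate $1/3$. For $\beta=1/5$ we obtain
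$$\lambda=4,\quad K_\lambda=-\tfrac13,\quad J^*=\tfrac{11}5,\quad \kappa=\tfrac2{125},\quad \gamma^2=\frac{5\,\mathbb EW^4+11}{125}.$$
For CVaR with tail probability $0.05$ we have $\rho(Z)\approx2.063$. Theorems 7 and 10 give the following leading terms as $T\to\infty$.

| Unit-variance noise | Best Markov policy | Best causal policy |
|---|---|---|
| Gaussian | $\approx3.76\sqrt T$ | $6.5\log T$ |
| Student, 5 degrees of freedom | $\approx5.52\sqrt T$ | $14\log T$ |

The last column is the same for every fixed CVaR level.

## V. Conclusions

For a single active, strictly feasible quadratic budget, we determined the asymptotic price of a law-invariant coherent risk constraint that is finite on $L^1$, for every i.i.d. centered noise with a density and finite covariance. With four moments, the ergodic-risk variance of the budget's cost-to-go sets both the $\sqrt T$ price of Markov policies and the $\log T$ price of general policies. For a positive definite state weight in the budget, the fourth moment is exactly the condition for a logarithmic price.

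The Markov price when $\mathbb E\xi^2=\infty$ is not determined here. Risk levels that vanish with the horizon, several simultaneous budgets, and unknown or partially observed plants are also left for future work.

## References

[1] S. Talebi and N. Li, "Ergodic-risk constrained policy optimization: The linear quadratic case," arXiv:2503.05878, 2025.

[2] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, vol. 2, no. 3, pp. 21–41, 2000.

[3] P. Whittle, "Risk-sensitive linear/quadratic/Gaussian control," *Adv. Appl. Probab.*, vol. 13, no. 4, pp. 764–777, 1981.

[4] N. Bäuerle and J. Ott, "Markov decision processes with average-value-at-risk criteria," *Math. Methods Oper. Res.*, vol. 74, 2011.

[5] V. Borkar and R. Jain, "Risk-constrained Markov decision processes," *IEEE Trans. Autom. Control*, vol. 59, pp. 2574–2579, 2014.

[6] Y. Chow, M. Ghavamzadeh, L. Janson, and M. Pavone, "Risk-constrained reinforcement learning with percentile risk criteria," *J. Mach. Learn. Res.*, vol. 18, no. 167, 2018.

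[7] M. P. Chapman and L. Lessard, "Toward a scalable upper bound for a CVaR-LQ problem," *IEEE Control Syst. Lett.*, vol. 6, 2022.

[8] M. Chertkov, I. Kolokolov, and V. Lebedev, "Tail-constraining stochastic linear-quadratic control: A large deviation and statistical physics approach," *J. Stat. Mech.*, P08007, 2012.

[9] P. Yu, J. Y. Yu, and H. Xu, "Central-limit approach to risk-aware Markov decision processes," arXiv:1512.00583, 2015.

[10] R. Teng, Z. Wang, and Y. Gao, "Exact variance of random return in distributional LQR and its application to mean-variance optimal control," arXiv:2609.39981, 2026.

[11] A. Tsiamis, D. S. Kalogerias, L. F. O. Chamon, A. Ribeiro, and G. J. Pappas, "Risk-constrained linear-quadratic regulators," in *Proc. IEEE Conf. Decision and Control*, pp. 3040–3047, 2020.

[12] F. Zhao, K. You, and T. Başar, "Global convergence of policy gradient primal–dual methods for risk-constrained LQRs," *IEEE Trans. Autom. Control*, vol. 68, no. 5, pp. 2934–2949, 2023.

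[13] G. Gallego and G. van Ryzin, "Optimal dynamic pricing of inventories with stochastic demand over finite horizons," *Management Sci.*, vol. 40, no. 8, 1994.

[14] S. Jasin, "Reoptimization and self-adjusting price control for network revenue management," *Oper. Res.*, vol. 62, no. 5, 2014.

[15] Y. Wang and H. Wang, "Constant regret re-solving heuristics for price-based revenue management," arXiv:2009.02861, 2020.

[16] G. S. Lueker, "Average-case analysis of off-line and on-line knapsack problems," *J. Algorithms*, vol. 29, no. 2, 1998.

[17] R. L. Bray, "Logarithmic regret in multisecretary and online linear programs with continuous valuations," arXiv:1912.08917.

[18] A. Vera and S. Banerjee, "The Bayesian prophet: A low-regret framework for online decision making," *Management Sci.*, vol. 67, no. 3, 2021.

[19] S. Kusuoka, "On law invariant coherent risk measures," *Adv. Math. Econ.*, vol. 3, pp. 83–95, 2001.

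[20] A. Shapiro, "On Kusuoka representation of law invariant risk measures," *Math. Oper. Res.*, vol. 38, no. 1, 2013.

[21] P. Billingsley, "The Lindeberg–Lévy theorem for martingales," *Proc. Amer. Math. Soc.*, vol. 12, pp. 788–792, 1961.

[22] M. Peligrad, "A new CLT for additive functionals of Markov chains," *Stochastic Process. Appl.*, vol. 130, 2020.

[23] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*. Cambridge University Press, 1987.
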